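# A Short Proof of Logarithmic Regret for Online Gradient Descent Beyond Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber showed that Online Gradient Descent attains logarithmic regret over a polytope when each loss is a strongly convex function of a linear image of the decision, and the linear maps are consistent in expectation. His proof first determines the set of minimizers of the expected cumulative loss, and then follows a moving comparator inside that set. We give a proof that needs neither step. It fixes an arbitrary comparator and minimizes the usual one-step inequality over the feasible points with the same linear image. The argument consists of four displayed formulas and uses no auxiliary lemma. With the same step-sizes and slightly fewer hypotheses, it gives the original bound without its additive diameter term.

## 1 Introduction

*Online Gradient Descent* (OGD) was introduced by Zinkevich [10], who proved that its regret over $T$ rounds of convex losses is $O(\sqrt T)$. For strongly convex losses, Hazan, Agarwal and Kale [6] improved this to $O(\log T)$. Their proof takes a few lines: expand the squared distance to the comparator, apply strong convexity, and sum.

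Many common losses have the form $g_t(C_tx)$, where $g_t$ is strongly convex but the matrix $C_t$ has a kernel. Such losses are flat in some directions, so the result of [6] does not cover them. Garber [2, Theorem 1] proved that OGD still has logarithmic regret on them, provided the feasible set is a polytope and the matrices $\mathbb E[C_t^\top C_t]$ are comparable across rounds.

His proof, the only one we know of, has three stages:

1. A quadratic growth inequality for a stochastic objective shows that its minimizers form an affine slice of the polytope [2, Lemma 2].
2. This is applied to a mixture of the $T$ loss distributions, to show that all minimizers in hindsight have the same expected loss on every round [2, Lemma 3].
3. The comparator is replaced by the random sequence of projections of the iterates onto the set of minimizers, and OGD is analyzed against that sequence.

This leads us to ask:

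> *Can the theorem be proved as directly as its strongly convex special case, against one fixed comparator and with no information about minimizers?*

We show that it can. The gradients are orthogonal to the common kernel of the matrices $C_t$. Hence the linear term in the one-step inequality of OGD is unchanged when the comparator is shifted along this kernel, and we may minimize the inequality over all feasible shifts. The distance that results is exactly the one controlled by the theorem's hypothesis on the Hoffman constant. This single minimization takes the place of the first two stages and of the moving comparator.

Several ingredients come from earlier work. The telescoping sum is that of [6]; see also [5, Theorem 3.3]. Hoffman's bound [7] is an established substitute for strong convexity in offline optimization [1, 8, 9], where it is applied to the optimal set. Its online use, including the chain of inequalities (3) below, is due to Garber. Our observation about the kernel also appears in the proof of his Lemma 3, for differences of minimizers. Closest to our viewpoint are Gutman and Peña [4], who measure the strong convexity of a single function $g(Cx)$ by the distance to the slice through an *arbitrary* feasible point. Our contribution is to observe that the one-step inequality passes directly to this distance, so that the regret analysis needs no structural results.

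## 2 Preliminaries

All norms and distances are Euclidean. The feasible set $\mathcal P\subset\mathbb R^d$ is a nonempty compact convex polytope of diameter $D$, and $C\mathcal P$ is its image under a matrix $C$.

### 2.1 Convex optimization preliminaries

**Definition 1.** A differentiable function $g$ is *$\alpha$-strongly convex* over a convex set $\mathcal K$ if
$$g(y)-g(z)\le \nabla g(y)^\top(y-z)-\frac{\alpha}{2}\|y-z\|^2\qquad\text{for all }y,z\in\mathcal K.$$

The only geometric fact we need is that the Euclidean projection $\Pi_{\mathcal P}$ satisfies $\|\Pi_{\mathcal P}(y)-v\|\le\|y-v\|$ for all $y\in\mathbb R^d$ and $v\in\mathcal P$.

### 2.2 Online convex optimization preliminaries

On round $t=1,\dots,T$, a learner plays $x_t\in\mathcal P$ and then sees a convex loss $f_t$. Its *regret against* $u\in\mathcal P$ is $\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)$.

**Algorithm 1 (OGD).** Start from any fixed $x_1\in\mathcal P$. After round $t$, set
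$$x_{t+1}=\Pi_{\mathcal P}\big(x_t-\eta_t\nabla f_t(x_t)\big).$$

### 2.3 Fibers and Hoffman's bound

**Definition 2.** The *fiber* of a matrix $C$ through $u\in\mathcal P$ is $\mathcal S_C(u)=\{v\in\mathcal P: Cv=Cu\}$. For $\sigma>0$, the matrix $C$ is *$\sigma$-Hoffman* with respect to $\mathcal P$ if
$$\sigma\operatorname{dist}\big(x,\mathcal S_C(u)\big)^2\le\|C(x-u)\|^2\qquad\text{for all }x,u\in\mathcal P.$$

This is the definition used in [2], since the fibers are exactly the nonempty sets of the form $\{v\in\mathcal P:Cv=c\}$. As in [2], the constant $\sigma$ is given in the hypothesis of the theorem. Hoffman's lemma says that some $\sigma>0$ always exists. Our proof does not use this fact, but Appendix A recalls why it is true.

## 3 Informal Statement of the Result and an Example

Suppose that each $\mathbb E[C_t^\top C_t]$ dominates a fixed multiple of the average $\bar C^\top\bar C$ of these matrices. We show that OGD then satisfies, in expectation, the classical regret bound for $\mu$-strongly convex losses. Here $\mu$ is the product of that multiple, the strong convexity parameter of the $g_t$, and the Hoffman constant of $\bar C$.

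The analysis needs a potential that is controlled by the curvature of the losses and is not increased by projection. The classical choice $\|x-u\|^2$ fails the first requirement, because there is no curvature along $\ker\bar C$. The choice $\|\bar C(x-u)\|^2$ fails the second. For example, let $\mathcal P$ be the segment from $u=(0,0)$ to $(1,1)$, and let $\bar C=(1\;\;0)$. This potential vanishes at $(0,1)$, but is positive at its projection $(\tfrac12,\tfrac12)$.

The squared distance to the fiber through $u$ meets both requirements, whether or not $u$ is optimal.

## 4 Logarithmic Regret for OGD via Fibers

We first state the conditions on the data, then the theorem and its proof.

**Assumption 1.** The losses are $f_t(x)=g_t(C_tx)$, where the random pair $(g_t,C_t)$, with $g_t:\mathbb R^m\to\mathbb R$ and $C_t\in\mathbb R^{m\times d}$, is independent of $(f_1,\dots,f_{t-1})$. The expectations $\mathbb E[C_t^\top C_t]$ exist, and $\bar C$ is a matrix with
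$$\bar C^\top\bar C=\frac1T\sum_{t=1}^T\mathbb E[C_t^\top C_t].$$
For constants $\alpha_1,\alpha_2>0$ and $\bar G$, and for every $t$:

1. $g_t$ is differentiable and $\alpha_1$-strongly convex over $C_t\mathcal P$;
2. $\mathbb E\|\nabla f_t(x)\|^2\le\bar G^2$ for all $x\in\mathcal P$;
3. $\mathbb E[C_t^\top C_t]\succeq\alpha_2\bar C^\top\bar C$.

All of these conditions are among the hypotheses of [2, Theorem 1]. That theorem also requires the $g_t$ to be Lipschitz and the expected losses to be differentiable, and its bound exceeds the one below by $\alpha_1\alpha_2\sigma D^2/2$. The following statement therefore contains it.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\bar C$ is $\sigma$-Hoffman with respect to $\mathcal P$. Let $\mu=\alpha_1\alpha_2\sigma$. Then Algorithm 1 with $\eta_t=1/(\mu t)$ satisfies*
$$\max_{u\in\mathcal P}\ \mathbb E\left[\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\right]\le\frac{\bar G^2}{2\mu}(1+\ln T).$$

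*Proof.* Fix any $u\in\mathcal P$. Write $\mathcal S=\mathcal S_{\bar C}(u)$, $\delta_t=\operatorname{dist}(x_t,\mathcal S)^2$, and $\nabla_t=\nabla f_t(x_t)=C_t^\top\nabla g_t(C_tx_t)$.

If $\bar Cw=0$, then $\sum_t\mathbb E\|C_tw\|^2=T\|\bar Cw\|^2=0$. Applying this to a basis of $\ker\bar C$ shows that, almost surely, every $C_t$ vanishes on $\ker\bar C$. On this event, every $v\in\mathcal S$ has $\nabla_t^\top v=\nabla_t^\top u$, and hence
$$\|x_{t+1}-v\|^2\le\|x_t-\eta_t\nabla_t-v\|^2=\|x_t-v\|^2-2\eta_t\nabla_t^\top(x_t-u)+\eta_t^2\|\nabla_t\|^2.\tag{1}$$
The last two terms do not depend on $v$. Minimizing both sides over $v\in\mathcal S$ and rearranging gives
$$\nabla_t^\top(x_t-u)\le\frac{\mu t}{2}(\delta_t-\delta_{t+1})+\frac{\|\nabla_t\|^2}{2\mu t}.\tag{2}$$

The point $x_t$ is determined by $f_1,\dots,f_{t-1}$, so it is independent of $(g_t,C_t)$. Item 2 of Assumption 1 thus gives $\mathbb E\|\nabla_t\|^2\le\bar G^2$, while item 3 and Definition 2 give
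$$\alpha_1\mathbb E\|C_t(x_t-u)\|^2\ge\alpha_1\alpha_2\,\mathbb E\|\bar C(x_t-u)\|^2\ge\mu\,\mathbb E\delta_t.\tag{3}$$

By strong convexity of $g_t$ at the points $C_tx_t$ and $C_tu$, followed by (2) and (3),
$$\begin{aligned}
\mathbb E\big[f_t(x_t)-f_t(u)\big]&\le\mathbb E\Big[\nabla_t^\top(x_t-u)-\frac{\alpha_1}{2}\|C_t(x_t-u)\|^2\Big]\\
&\le\frac{\mu}{2}\Big((t-1)\,\mathbb E\delta_t-t\,\mathbb E\delta_{t+1}\Big)+\frac{\bar G^2}{2\mu t}.
\end{aligned}\tag{4}$$
Sum over $t=1,\dots,T$. The first term telescopes to $-\frac{\mu T}{2}\mathbb E\delta_{T+1}\le0$, and $\sum_{t=1}^T1/t\le1+\ln T$. $\qquad\blacksquare$

All the expectations above are finite, because $\mathcal P$ is bounded and convexity gives $-D\|\nabla f_t(u)\|\le f_t(x_t)-f_t(u)\le D\|\nabla_t\|$. The diameter term of [2] is absent because, as in [6], we also use the curvature of the first loss.

### 4.1 Applications of Theorem 1 and its proof

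**Deterministic data.** When the losses are not random, Theorem 1 bounds the regret against the best point in hindsight. Item 3 of Assumption 1 holds, for instance, if $C_s^\top C_s\succeq\alpha_2C_t^\top C_t$ for all $s,t$.

**Adaptive data.** The formula defining $\bar C$ was used only to show that $\ker\bar C\subseteq\ker C_t$. Independence was used only for (3) and for the bound on $\mathbb E\|\nabla_t\|^2$.

So let $M$ be any fixed $\sigma$-Hoffman matrix with $\ker M\subseteq\ker C_t$ almost surely for all $t$. Suppose that the conditional distribution of $(g_t,C_t)$ given the past satisfies items 1–3 with $M$ in place of $\bar C$. The past determines $x_t$, so both estimates follow by conditioning, and the same proof gives the same bound. In particular, an adversary may choose the distribution for round $t$ after seeing $x_t$.

## Appendix A: Existence of the Hoffman Constant

This appendix is not needed for Theorem 1. It shows that the hypothesis on $\bar C$ can always be met. The result is Hoffman's [7] and the argument is standard; see also [1, 3].

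**Lemma 1.** *Let $\mathcal P=\{x:Ax\le b\}$ be a nonempty compact polytope and let $C$ be a matrix with $d$ columns. Let $\sigma>0$ be the least value of $\lambda_{\min}(QQ^\top)$ over the finitely many matrices $Q$ formed by a nonempty, linearly independent set of rows taken from $A$ and $C$. Then $C$ is $\sigma$-Hoffman with respect to $\mathcal P$.*

*Proof.* Let $x,u\in\mathcal P$, and let $v$ be the point of $\mathcal S_C(u)$ nearest to $x$. We may assume $v\ne x$. The optimality conditions for this linearly constrained problem give vectors $p$ and $q$ with
$$x-v=A^\top p+C^\top q,\qquad p\ge0,\qquad p_i=0\ \text{ whenever }(Av)_i<b_i.$$

Choose such a pair with as few nonzero entries as possible. The rows with nonzero coefficients are then linearly independent. Otherwise we could move $(p,q)$ along a linear dependence among these rows until some coefficient first reaches zero, which preserves all three conditions and reduces the support. Consequently $\|x-v\|^2\ge\sigma\|q\|^2$.

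Since $p^\top A(x-v)=p^\top(Ax-b)\le0$ and $Cv=Cu$, we obtain
$$\|x-v\|^2=p^\top A(x-v)+q^\top C(x-v)\le\|q\|\,\|C(x-u)\|\le\sigma^{-1/2}\|x-v\|\,\|C(x-u)\|.$$
Dividing by $\|x-v\|$ and squaring proves the claim. $\qquad\blacksquare$
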